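\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stage-wise Conservative Linear Bandits with a Moving Baseline:\\ Minimax Regret for Every Sequence of Baseline Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
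\maketitle

\begin{abstract}
In a stage-wise conservative linear bandit, every action must earn at least a fraction $1-\alpha$ of the expected reward of the action that a baseline policy proposes in the same round. The baseline may change over time, but existing regret bounds depend only on the range of its rewards, and they diverge as $\alpha\to0$. We ask how the optimal regret depends on the whole sequence of baseline rewards. For every sequence and every $\alpha\in[0,1]$, we show that the minimax regret in dimension $d$ is given by an explicit deterministic optimization over staircases that lie above the sequence, up to constants and polylogarithmic factors in the dimension. The upper bound is attained by one algorithm that does not know the sequence in advance. In particular, movement of the baseline can replace the safety margin: the learner can have sublinear regret while \emph{never} doing worse than the baseline. For $\alpha=0$ and a baseline whose reward drifts linearly by a constant over $T$ rounds, the minimax regret is $\tilde\Theta(\min\{T,d\,T^{2/3}\})$ if the baseline improves and $\tilde\Theta(\min\{T,d^{2/3}T^{2/3}\})$ if it deteriorates. We also show that learning without a margin remains possible in these cases when the baseline's rewards are not revealed.
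\end{abstract}

\section{Introduction}

A learning system is often deployed next to an incumbent, such as a standard of care or a production recommender, and is asked not to fall much below it for any single user. \cite{khezeli} and \cite{source} formalized this as a linear bandit with a stage-wise constraint. The model of \cite{source} allows the incumbent's proposal to change from round to round, which is natural because incumbents are tuned, degrade and fluctuate. Their analysis, however, uses only fixed bounds on the baseline's reward. All initial exploration is paid for by the tolerated loss $\alpha$, and the guarantee is void at $\alpha=0$.

In this paper we ask: \emph{which sequences of baseline rewards make safe learning hard, and how hard?} Movement of the baseline helps the learner in two ways. When the baseline falls, its own past provides a better action, and the difference can be spent on exploration. When it rises, it discloses information about the unknown parameter. It cannot do so indefinitely, so the learner eventually gets ahead of it.

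We measure both effects with one explicit function $\Phi$ of the baseline rewards (Definition \ref{def:stair}). Our main result, Theorem \ref{thm:main}, states that for every sequence of baseline rewards
\[
\tfrac34\,\Phi\big(\tilde\Omega(d)\big)\ \le\ \text{minimax regret}\ \le\ 2\,\Phi\big(\tO(d)\big)+2 .
\]
Table \ref{tab} evaluates this in four cases. Section \ref{sec:alg} presents the algorithm, Section \ref{sec:regret} the upper and lower bounds, and Section \ref{sec:unknown} the case where the baseline's rewards are not revealed.

\begin{table}[h]
\centering
\begin{tabular}{lllcc}
\toprule
Baseline & Reward $r_t$ & Margin & Price, $r_t$ revealed & Price, $r_t$ not revealed\\
\midrule
constant & $r_1$ & $\alpha r_1=\varepsilon>0$ & $d^2/\varepsilon^2$ & same\\
oscillating & $r_1-\sigma\mathbf 1\{t\text{ even}\}$ & $\alpha=0$ & $d^2/\sigma^2$ & same\\
falling & $r_1-\nu(t-1)$ & $\alpha=0$ & $d^{2/3}\nu^{-2/3}$ & same\\
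rising & $r_1+\nu(t-1)$ & $\alpha=0$ & $d\,\nu^{-2/3}$ & at most $d^{4/3}\nu^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{The minimax regret is $\tilde\Theta(\min\{T,\ d\sqrt T+\text{price}\})$; see Corollary \ref{cor:ex} and Theorem \ref{thm:unknown}.}\label{tab}
\end{table}

\subsection{The Conservative Linear Bandit Problem with a Moving Baseline}

\textbf{Linear bandit.} The learner knows a compact convex set $\X\subset\mathbb R^d$ and a horizon $T\ge2$. Playing $x_t\in\X$ returns $y_t=\mu(x_t)+\xi_t$, where $\mu(x)=\ip{x}{\theta_\star}$, the vector $\theta_\star$ is unknown, and $\xi_t$ is noise. We write $x_\star$ for an optimal action and $r_\star=\mu(x_\star)$.

\textbf{Baseline and constraint.} Before acting in round $t$, the learner is shown a baseline action $b_t\in\X$ and its expected reward $r_t=\mu(b_t)$. Given $\alpha\in[0,1]$, the constraint is
\begin{equation}\label{eq:safe}
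\mu(x_t)\ \ge\ c_t:=(1-\alpha)r_t .
\end{equation}
An algorithm is \emph{$\delta$-safe} on an instance if, with probability at least $1-\delta$, \eqref{eq:safe} holds for all $t\le T$. In our upper bounds, $b_t$ may depend on $\theta_\star$ and on the past.

\textbf{Regret.} The regret is $R(T)=\sum_{t\le T}(r_\star-\mu(x_t))$. A \emph{profile} is a list $(r_1,\dots,r_T;r_\star)$ with $0\le r_t\le r_\star\le1$. Fix $d,\alpha,\delta$ and a profile, and consider all instances (action set, parameter, baseline actions and noise) that have this profile. The \emph{minimax regret} $\mathfrak R$ is the infimum of the worst-case value of $\E R(T)$ on these instances, over all algorithms that are $\delta$-safe on each of them.

\subsection{Previous work}

\textbf{Linear bandits.} Without constraints, the minimax regret is $\tilde\Theta(d\sqrt T)$ and is attained by linear UCB \cite{dani,abbasi}.

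\textbf{Conservativeness and safety.} Constraints on the cumulative reward relative to a baseline were introduced in \cite{wu,kazerouni}. The stage-wise constraint is due to \cite{khezeli}, for a fixed baseline action. The work closest to ours is \cite{source}. Let $\varepsilon=\alpha\min_t r_t$, let $\kappa_l\ge0$ be a known lower bound on $r_\star-r_t$, and treat norm bounds as constants. Their UCB algorithm then has regret $\tO(d\sqrt T+d^2\varepsilon^{-2}(\kappa_l+\varepsilon)^{-2})$. Extensions of their model, such as \cite{lin}, also assume $\alpha>0$. For a separate linear constraint and a fixed safe action with margin $\varepsilon$, \cite{pacchiano} and \cite{hutchinson} obtain $\tO(d\sqrt T/\varepsilon)$, and \cite{pacchiano} also prove a lower bound.

Our results differ from these in three respects. 1) They depend on the entire sequence of baseline rewards. 2) They come with a lower bound for every such sequence. 3) They cover $\alpha=0$, where all the upper bounds above are infinite. When $\varepsilon>0$, they also give $\tO(d\sqrt T+d^2/\varepsilon^2)$ for an arbitrary baseline, without knowledge of $\kappa_l$.

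\textbf{Techniques.} We borrow several tools. Mixing a risky action with a safe one is the device of \cite{khezeli,source}, and scaling back an optimistic action is that of \cite{hutchinson}. \cite{pacchiano} use the known value of a safe action as an exact linear measurement. Running several confidence radii side by side is familiar from model selection \cite{balancing}. Our estimator combines the method of mixtures, as in \cite{abbasi}, with projections as in the online Newton step \cite{hazan}. The lower bound builds on the usual independent-signs (Assouad) argument; see \cite[Chapter 24]{book}. To our knowledge, the function $\Phi$, the nested construction that realizes it, and the counting argument that attains it are new.

\subsection{Model Assumptions}

\textbf{Notation.} We write $\|x\|_V=\sqrt{x^\top Vx}$, $a\wedge b=\min\{a,b\}$, $\iota=\log(4dT/\delta)$ and $D=8d\iota$. The letter $C$ and the notation $\Oh$ refer to universal constants, and a tilde hides powers of $\iota$.

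\begin{assumption}
Conditionally on everything that precedes $y_t$, including $b_t$ and $x_t$, the noise satisfies $\E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.
\end{assumption}

\begin{assumption}
$|\mu(x)|\le1$ for all $x\in\X$, and $r_t\ge0$ for all $t$.
\end{assumption}

No norm bounds are needed. Choose a basis of $\mathrm{span}\,\X$ that lies in $\X$ and has maximal volume, that is, a barycentric spanner \cite{ak}. By Cramer's rule, all actions have coordinates in $[-1,1]$ in this basis. The coefficients of $\mu$ are the rewards of the basis vectors. We may therefore assume that $\|x\|_2^2\le d$ on $\X$ and that $\|\theta_\star\|_2^2\le d$.

\section{Staircase Linear UCB (Stair-LUCB) Algorithm}\label{sec:alg}

The algorithm keeps an \emph{anchor}, which is an action, and a \emph{level}, which is a certified lower bound on the anchor's reward. They change only through \emph{offers}. An offer $(x,v)$ replaces the anchor and level if $v$ exceeds the current level, which is initially $-\infty$. Offers come from the baseline and from a family of linear UCB learners, which we call \emph{threads}.

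There is one thread for each pair $(h,\beta)\in\mathcal H\times\mathcal B$, where
\[
\mathcal H=\{1,2^{-1},\dots,2^{-J}\},\quad J=\lceil\tfrac12\log_2T\rceil,\qquad
\mathcal B=\{1,2,4,\dots,\beta_{\max}\},
\]
and $\beta_{\max}$ is the smallest power of two exceeding $4D$. Thread $(h,\beta)$ risks a loss of order $h$ per round and uses the confidence radius $\sqrt\beta$. There are $M=|\mathcal H||\mathcal B|=\Oh(\iota^2)$ threads. They are kept in a queue and start after the first offer. The input $\bar r$ of Algorithm \ref{alg} is any upper bound on $r_\star$, and $\bar r=1$ is always valid.

\begin{algorithm}[h]
\caption{Stair-LUCB}\label{alg}
\textbf{Input:} $\delta,T,\alpha,\bar r$\\
\For{$t=1,\dots,T$}{
Observe $(b_t,r_t)$; now $\mu$ is known on $\mathcal L_t=\mathrm{span}(b_1,\dots,b_t)$\\
Offer a maximizer of $\mu$ over $\X\cap\mathcal L_t$, with its exact reward\\
Let $(z_t,g_t)$ be the resulting anchor and level\\
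Call thread $(h,\beta)$ \emph{eligible} if it is awake and $2h\le(g_t-c_t)\wedge(\bar r-g_t)$\\
\eIf{some thread is eligible}{Let the first eligible thread play its next action, and move it to the back of the queue}{Play $z_t$}
}
\end{algorithm}

\subsection{Algorithm description}

Each thread has its own pair $(\hat\theta,V)$, initially $(0,I)$, which changes in two ways. An \emph{update} with a sample $(a,y)$ is the recursive least-squares step
\[
V\leftarrow V+aa^\top,\qquad\text{followed by}\qquad\hat\theta\leftarrow\hat\theta+V^{-1}a\,(y-\ip{a}{\hat\theta}).
\]
A \emph{projection} on a halfspace moves $\hat\theta$ to the nearest point of the halfspace in $\|\cdot\|_V$.

A thread works in cycles. It begins a cycle by copying the current anchor and level as $(z,g)$ and computing
\[
U=\max_{x\in\X}\ \ip{x}{\hat\theta}+\sqrt\beta\,\|x\|_{V^{-1}},
\]
together with a maximizer $x$. It then sleeps if $U<g+h$ and probes otherwise. Steps that play no action take no time and are carried out immediately.

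\subsubsection{Sleeping}

The thread waits until the level is at least $g+h$. With $z'$ the anchor at that moment, it projects on $\{\theta:\ip{z'}{\theta}\ge g+h\}$ and begins a new cycle.

\subsubsection{Probing}

For a scale $S\ge h$, let $\gamma=h/S$ and $x_S=(1-\gamma)z+\gamma x$. A \emph{batch at scale $S$} plays each of $z$ and $x_S$ exactly $n_h=\lceil256\iota/h^2\rceil$ times. From the average observations $\bar y_0$ at $z$ and $\bar y_1$ at $x_S$, it forms the estimate $Y=(\bar y_1-(1-\gamma)\bar y_0)/\gamma$ of $\mu(x)$.

The thread runs batches at the scales $S=2,1,\frac12,\dots,h$, without updating $(\hat\theta,V)$. It stops at the first scale with $Y<U-S/4$, and we then say that $x$ is \emph{refuted} at scale $S$. The probe \emph{finishes} in one of three ways.
\begin{itemize}
\item[(a)] If $x$ is never refuted, the thread offers $(x,U-h/2)$.
\item[(b)] If $x$ is refuted at scale $S$ and $\sqrt\beta\|x\|_{V^{-1}}\le S/16$, it projects on $\{\theta:\ip x\theta\le U-S/8\}$.
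\item[(c)] If $x$ is refuted at scale $S$ and $\sqrt\beta\|x\|_{V^{-1}}>S/16$, it runs one more batch at scale $S$, and updates with each sample of that batch as it arrives.
\end{itemize}
A new cycle then begins. If the level reaches $g+h$ while the probe still has actions to play, the probe is \emph{abandoned} and a new cycle begins at once. Hence, in every round $t$, each thread's copy of the level satisfies
\begin{equation}\label{eq:copy}
g\le g_t<g+h .
\end{equation}

\section{Regret Analysis}\label{sec:regret}

We first define the quantity that governs the problem.

\begin{definition}\label{def:stair}
Fix a profile and $\alpha$. A \emph{staircase} is a nondecreasing sequence $\mathbf g=(g_1,\dots,g_T)$ with $r_t\le g_t\le r_\star$. Let $v_1<\dots<v_k$ be its values below $r_\star$, where $k\ge0$, and let $v_{k+1}=r_\star$. Its \emph{cost} is
\[
\Psi(\mathbf g)=\sum_{j=1}^k\Big(1+(v_{j+1}-v_j)\sqrt{N(v_{j+1})}\Big),\qquad
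N(\ell)=\sum_{t:\,g_t<\ell}\Big(\frac{g_t-c_t}{\ell-c_t}\Big)^2 .
\]
For $K\ge0$, we set
\[
\Phi(K)=\sup\Big\{\sum_{t=1}^T(r_\star-g_t):\ \mathbf g\text{ is a staircase with }\Psi(\mathbf g)\le K\Big\}.
\]
\end{definition}

Informally, $\Psi(\mathbf g)$ is the number of dimensions that an adversary needs in order to keep the learner from safely exceeding $g_t$. Each stair is a secret and takes at least one coordinate. An action that may be worth $\ell$, but may also be as far below $g_t$, can receive a weight of only about $(g_t-c_t)/(\ell-c_t)$. Thus $N(\ell)$ is the effective number of samples available for such actions. Hiding a gain $\eta$ from $N$ samples takes about $\eta\sqrt N$ coordinates.

Let $h_t=h$ if a thread $(h,\beta)$ plays in round $t$, and let $h_t=0$ if no thread plays.

\begin{proposition}\label{prop:dec}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which Stair-LUCB satisfies \eqref{eq:safe} in all rounds, its levels $\mathbf g=(g_1,\dots,g_T)$ form a staircase for the realized profile, and
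\[
R(T)\le\underbrace{\sum_{t=1}^T(r_\star-g_t)}_{\text{Term I}}+\underbrace{\sum_{t=1}^T2h_t}_{\text{Term II}} .
\]
\end{proposition}

The next theorem bounds the two terms.

\begin{theorem}\label{thm:upper}
On $\mathcal E$, we have $\Psi(\mathbf g)\le Cd\iota^6$ and $\text{Term II}\le Cd\iota^3\sqrt T$. Consequently
\[
R(T)\le\Phi(Cd\iota^6)+Cd\iota^3\sqrt T .
\]
If $\bar r=r_\star$, then also $R(T)\le2\Phi(Cd\iota^6)$ on $\mathcal E$.
\end{theorem}

The proof relies on radii that are too small to give valid confidence sets. A thread with a small $\beta$ finishes only $\tO(d\beta)$ probes. It may wrongly conclude that no improvement exists and fall asleep. However, each time the level overtakes it, the projection reduces $\|\hat\theta-\theta_\star\|_V^2$ by $\beta$, and this can happen only $\tO(d/\beta)$ times. The two counts together show that only $\tO(d/\beta)$ stretches of nearly constant level are long enough to hold $\beta^2$ probes. Summing over $\beta$ produces the square roots in $\Psi$.

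\subsection{Lower Bound}

Conversely, every staircase of small cost can be forced on every safe learner.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in[0,1]$, $\delta\le1/80$ and a profile with $r_\star\le1/3$. Let $\mathbf g$ be a staircase with $\Psi(\mathbf g)\le d/(1000\sqrt{\log2d})$. There is a finite family of instances with this profile, with a common polytope $\X\subset\mathbb R^d$ and standard Gaussian noise, such that every algorithm that is $\delta$-safe on all of them has $\E R(T)\ge\frac34\sum_t(r_\star-g_t)$ on one of them.
\end{theorem}

This holds even if the learner knows the profile in advance. The condition $r_\star\le1/3$ serves only to keep all rewards in $[-1,1]$. Running Stair-LUCB with $\bar r=r_\star$ and confidence parameter $\delta\wedge T^{-1}$, and using $R(T)\le2T$ outside $\mathcal E$, we obtain our main result from Theorems \ref{thm:upper} and \ref{thm:lower}.

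\begin{theorem}\label{thm:main}
For all $d$, all $\alpha\in[0,1]$, all $\delta\le1/80$ and every profile with $r_\star\le1/3$,
\[
\frac34\,\Phi\Big(\frac{d}{1000\sqrt{\log2d}}\Big)\ \le\ \mathfrak R\ \le\ 2\,\Phi(Cd\iota^6)+2 .
\]
\end{theorem}

\begin{remark}
The polylogarithmic gap in Theorem \ref{thm:main} is in the argument of $\Phi$. It translates into a polylogarithmic gap in the regret in the examples below, but we do not claim this for every profile. By Theorem \ref{thm:upper}, not knowing $r_\star$ costs at most an additive $\tO(d\sqrt T)$.
\end{remark}

\subsection{Drifting and Oscillating Baselines}

\begin{corollary}\label{cor:ex}
In each row of Table \ref{tab}, Stair-LUCB with $\bar r=1$ has $R(T)=\tO(d\sqrt T+\mathrm{price})$ on $\mathcal E$. The bound of the first row holds for every baseline with $\alpha r_t\ge\varepsilon$ for all $t$. Conversely, if all $r_t\le1/8$, $r_\star=1/4$, $\delta\le1/80$ and $d$ exceeds a universal constant, then in each row
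\[
\mathfrak R=\tilde\Theta\big(\min\{T,\ d\sqrt T+\mathrm{price}\}\big).
\]
\end{corollary}

Taking $\nu=1/(8T)$ gives the rates in the abstract. The rising and falling baselines can be chosen as time reversals of each other, so the order of the baseline's rewards alone can change the minimax regret by a factor $d^{1/3}$. Some movement is necessary when $\alpha=0$: a constant baseline below $r_\star$ is itself a staircase of cost $1$, and the regret is then linear.

\section{Unknown Baseline Reward}\label{sec:unknown}

Stair-LUCB treats each $r_t$ as an exact measurement. We now show that learning without a margin does not depend on this. Suppose that only $b_t$ is shown, as in \cite[Section 4]{source}. Our lower bounds continue to apply, since the learner has less information.

Let $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}y_sx_s$. Start from the set $\{\theta:\max_{x\in\X}|\ip x\theta|\le1\}$. Intersect it with $\{\theta:\|\theta-\hat\theta_t\|_{V_t}^2\le D\}$ at $t=1$, and again whenever $\det V_t$ has more than doubled since the previous intersection. Let $\underline\mu_t(x)$ and $\overline\mu_t(x)$ be the minimum and maximum of $\ip x\theta$ over the current set, and put
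\[
\omega_t=\overline\mu_t-\underline\mu_t,\qquad g_t=\max_{x\in\X}\underline\mu_t(x),\qquad\hat c_t=(1-\alpha)\overline\mu_t(b_t).
\]
The learner plays a maximizer of $\omega_t$ over
\[
\mathcal A_t=\big\{x\in\X:\ \big(\underline\mu_t(x)\ge\hat c_t\text{ or }x=b_t\big)\ \text{ and }\ \overline\mu_t(x)+\omega_t(x)\ge g_t\big\},
\]
and plays $b_t$ if this rule is undefined. The rule combines the estimated safe set of \cite{source}, the rare updates of \cite{abbasi}, and the choice of the most uncertain safe action as in \cite{sui}.

\begin{theorem}\label{thm:unknown}
With probability at least $1-\delta$, this algorithm satisfies \eqref{eq:safe} in all rounds, the sequence $g_t\le r_\star$ is nondecreasing and takes at most $D$ values, and
\[
\sum_{t=1}^T\max\big\{r_t-g_t,\ (g_t-c_t)\wedge(r_\star-g_t)\big\}^2\le8D^2,\qquad
R(T)\le\sum_{t=1}^T(r_\star-g_t)+3D\sqrt T .
\]
On the same event, $R(T)=\tO(d\sqrt T+\mathrm{price})$ with the prices in the last column of Table \ref{tab}.
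\end{theorem}

\begin{remark}
For general profiles, Theorem \ref{thm:upper} cannot hold with hidden rewards. Let $\X$ be the segment $[e_1,e_2]$, let $\alpha=0$, $b_1=e_1$ and $b_t=e_2$ for $t\ge2$, and let the noise be standard Gaussian. Under $\theta_\star=(0,\frac18)$, a $\delta$-safe algorithm plays $e_2$ in all rounds $t\ge2$ with probability at least $1-\delta$. On that event, only the first observation distinguishes this parameter from $\theta_\star=(\frac14,\frac18)$, and its two laws are within $1/8$ in total variation. The expected regret under the latter parameter is therefore at least $(\frac78-\delta)(T-1)/8$, although its profile has $\Phi\equiv0$.
\end{remark}

\section{Conclusion}

We characterized the minimax regret of stage-wise conservative linear bandits for every sequence of baseline rewards, including the case where no loss is tolerated. Three questions remain open. With hidden baseline rewards, the price of a rising baseline is determined only between $d\nu^{-2/3}$ and $d^{4/3}\nu^{-2/3}$. Our lower bound chooses the action set, and particular sets may be easier. Finally, the threads solve the usual linear UCB maximization, and we have not addressed its computational cost.

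\appendix

\section{Proof of Proposition \ref{prop:dec}}

Throughout the appendices, we write
\[
s_t=g_t-c_t,\qquad\tilde s_t=s_t\wedge(r_\star-g_t),\qquad\eta_j=v_{j+1}-v_j .
\]
Every Gram matrix $V$ in this paper has trace at most $d(1+T)$. Hence
\begin{equation}\label{eq:det}
\log\det V\le d\log(1+T)\le D/8 .
\end{equation}
For a thread, let $Q=\|\hat\theta-\theta_\star\|_V^2$. Let $\Delta$ be the sum, over its projections so far, of the value of $Q$ before the projection minus the value after it.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(E1)] Every completed batch, at scale $S$ with candidate $x$, has $|Y-\mu(x)|\le S/8$.
\item[(E2)] Every thread has $Q+\Delta\le D$ at all times.
\end{itemize}
\end{lemma}

\begin{proof}
For (E1), condition on the past at a round in which a batch plays its first action. If the batch is completed, then $n_h\gamma(Y-\mu(x))=\sum_sa_s\xi_s$. Here the predictable weight $a_s$ is $1$ or $-(1-\gamma)$ in the rounds of the batch and $0$ otherwise. Whether or not the batch is completed, $\sum_sa_s^2\le2n_h$. Therefore
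\[
\Prob\Big(\Big|\sum_sa_s\xi_s\Big|>n_hh/8\Big)\le2e^{-n_hh^2/256}\le\frac{\delta}{2T}.
\]
Since $h/\gamma=S$, a union bound over the $T$ possible first rounds shows that (E1) fails with probability at most $\delta/2$.

For (E2), consider an update with the sample $(a,\mu(a)+\xi)$. Put $w=\|a\|_{V^{-1}}$ and $e=\ip{a}{\hat\theta-\theta_\star}$, and use primes for values after the update. The determinant lemma and completion of the square give
\[
\det V'=(1+w^2)\det V,\qquad Q'=Q+\xi^2-\frac{(\xi-e)^2}{1+w^2}.
\]
A Gaussian integral then gives
\[
\frac{e^{(Q'-Q)/2}}{\sqrt{1+w^2}}=\E_{Z\sim\mathcal N(e,w^2)}\ e^{Z\xi-Z^2/2},
\]
whose conditional expectation over $\xi$ is at most $1$. Projections change neither $Q+\Delta$ nor $V$. Thus $e^{(Q+\Delta)/2}/\sqrt{\det V}$ is a nonnegative supermartingale with initial value at most $e^{d/2}$. By Ville's inequality, a union bound and \eqref{eq:det}, with probability at least $1-\delta/2$ all threads satisfy, at all times,
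\[
Q+\Delta\le d+D/8+2\log(2M/\delta).
\]
Finally, $D\ge11$, $|\mathcal H|\le2T$ and $|\mathcal B|\le\log_2D+4\le D$. So $2\log(2M/\delta)\le2\iota+2\log D\le3D/4$, while $d\le D/8$.
\end{proof}

Let $\mathcal E$ be the event of Lemma \ref{lem:event}. On $\mathcal E$, a candidate that is not refuted at scale $S$ has
\begin{equation}\label{eq:pass}
\mu(x)\ge U-3S/8 .
\end{equation}
Taking $S=h$ shows that every offer $(x,v)$ of a thread has $v\le\mu(x)$. The baseline's offer in round $t$ is exact and is at least $r_t$. Hence the level never exceeds the anchor's reward, and $\mathbf g$ is a staircase.

Whenever a batch is run at scale $S$, we have $\mu(x)\ge g-S$. For $S=2$ this follows from $|\mu|\le1$. For $S<2$ it follows from \eqref{eq:pass} at scale $2S$ and $U\ge g$. Since $\mu(z)\ge g$, both actions of the batch have reward at least $g-\gamma S=g-h$. By \eqref{eq:copy} and eligibility,
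\[
\mu(x_t)\ge g_t-2h_t\ge c_t .
\]
The same inequalities hold when the anchor is played. This proves safety, and summing the first inequality gives the decomposition. \qed

\section{Proof of Theorem \ref{thm:upper}}

We work on $\mathcal E$. Call a sleep \emph{mistaken} if $r_\star\ge g+h$, where $g$ is the thread's copy of the level. Every sleep that ends is mistaken, because the level never exceeds $r_\star$.

\begin{lemma}\label{lem:count}
Thread $(h,\beta)$ has at most $D/\beta$ mistaken sleeps and finishes at most $2\beta D$ probes. The total number of accepted offers is at most $k_0:=4|\mathcal H|D$.
\end{lemma}

\begin{proof}
We first show that every projection is on a halfspace that contains $\theta_\star$ and lies at $V$-distance at least $\sqrt\beta$ from $\hat\theta$. At the end of a sleep, we have $\mu(z')\ge g+h$, whereas $\ip{z'}{\hat\theta}+\sqrt\beta\|z'\|_{V^{-1}}\le U<g+h$. In case (b), we have $\mu(x)\le Y+S/8<U-S/8$, whereas
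\[
\ip{x}{\hat\theta}-(U-S/8)=S/8-\sqrt\beta\|x\|_{V^{-1}}\ge\sqrt\beta\|x\|_{V^{-1}} .
\]
By the Pythagorean inequality, each projection therefore adds at least $\beta$ to $\Delta$.

During a mistaken sleep, $\mu(x_\star)>U\ge\ip{x_\star}{\hat\theta}+\sqrt\beta\|x_\star\|_{V^{-1}}$, so $Q>\beta$ by the Cauchy--Schwarz inequality. This accounts for a final mistaken sleep that does not end. Thus (E2) gives
\[
\#\{\text{mistaken sleeps}\}+\#\{\text{outcomes (b)}\}\le D/\beta .
\]
After an outcome (a), the pair $(\hat\theta,V)$ is unchanged and the level is at least $U-h/2$. The next cycle is therefore a sleep. At most one sleep is not mistaken, so outcomes (a) and (b) together occur at most $1+D/\beta$ times.

In case (c), the identity $\gamma x=x_S-(1-\gamma)z$ implies $zz^\top+x_Sx_S^\top\succeq\frac12\gamma^2xx^\top$. The completed batch thus multiplies $\det V$ by at least
\[
1+\frac{n_h}2\cdot\frac{h^2}{S^2}\cdot\frac{S^2}{256\beta}\ge1+\frac1{2\beta}\ge e^{1/(3\beta)} .
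\]
By \eqref{eq:det}, this happens at most $3\beta D/8$ times. The number of finished probes is at most $1+D/\beta+3\beta D/8\le2\beta D$.

The subspaces $\mathcal L_t$ take at most $d+1$ values. Hence the number of accepted offers is at most $d+1+\sum_{h,\beta}(1+D/\beta)\le D+|\mathcal H|(|\mathcal B|+2D)\le k_0$.
\end{proof}

\textbf{Bounding Term II.} A probe of thread $(h,\beta)$ plays at most $L_h=2(J+3)n_h$ actions, and $h^2L_h=\Oh(\iota^2)$. Each abandonment requires an accepted offer. So the thread starts at most $2\beta D+k_0+1$ probes. Since $\sum_{\beta\in\mathcal B}\beta\le16D$,
\[
\sum_th_t^2\le\Oh(\iota^2)\big(32|\mathcal H|D^2+M(k_0+1)\big)=\Oh(d^2\iota^6).
\]
The Cauchy--Schwarz inequality gives $\text{Term II}=\Oh(d\iota^3\sqrt T)$. If $\bar r=r_\star$, then eligibility also gives $\text{Term II}\le\text{Term I}$.

\medskip
\textbf{Bounding Term I.} By the definition of $\Phi$, it suffices to show that $\Psi(\mathbf g)=\Oh(d\iota^6)$. For $h\in\mathcal H$ and an integer $i\ge0$, the rounds with $g_t\in[ih,(i+1)h)$ form an interval of time, which we call a \emph{bin}. For each $h$, at most $k_0$ bins are nonempty. Let $m_{h,i}$ be the number of rounds in the bin with $\tilde s_t\ge2h$.

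\begin{lemma}\label{lem:bins}
For every $h\in\mathcal H$, we have $\sum_ih\sqrt{m_{h,i}}=\Oh(d\iota^4)$.
\end{lemma}

\begin{proof}
Let $\chi_i=\sqrt{m_{h,i}/(3ML_h)}$. Fix $\beta\in\mathcal B$ and a bin with $\chi_i\ge\beta$, and consider thread $(h,\beta)$.

Suppose that the thread is asleep in one of the $m_{h,i}$ counted rounds. Then $r_\star\ge g_t+2h\ge g+h$, so the sleep is mistaken. By \eqref{eq:copy}, one sleep meets at most two bins. By Lemma \ref{lem:count}, this case occurs for at most $2D/\beta$ bins.

Otherwise, the thread is eligible in all counted rounds, because $\bar r\ge r_\star$. Each time it is eligible and does not play, it advances in the queue, and it moves back only when it plays. It therefore plays at least $\lfloor m_{h,i}/M\rfloor\ge3\beta^2L_h$ times in the bin. These rounds belong to at least $3\beta^2$ probes. All of these except the first and the last begin and end while the level is in $[ih,(i+1)h)$, so they are not abandoned. Hence at least $\beta^2$ finished probes lie inside the bin. By Lemma \ref{lem:count}, this case occurs for at most $2\beta D/\beta^2$ bins.

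We conclude that $\#\{i:\chi_i\ge\beta\}\le4D/\beta$ for all $\beta\in\mathcal B$. In particular, $\chi_i<\beta_{\max}$ for all $i$. It follows that
\[
\sum_i\chi_i\le\sum_i\Big(\mathbf 1\{m_{h,i}>0\}+\sum_{\beta\in\mathcal B}\beta\,\mathbf 1\{\chi_i\ge\beta\}\Big)\le k_0+4D|\mathcal B|=\Oh(d\iota^2).
\]
Multiplying by $\sqrt{3Mh^2L_h}=\Oh(\iota^2)$ proves the lemma.
\end{proof}

Divide the rounds into $J+2$ classes. For each $h\in\mathcal H$, there is a class of scale $h$ consisting of the rounds with $2h\le\tilde s_t<4h$. The remaining rounds have $\tilde s_t<2\cdot2^{-J}$, and they form one more class, of scale $2^{-J}$. Split each class into groups according to the bins of its scale, and write $h_G$ for the scale of a group $G$.

Within each of the first $J+1$ classes, Lemma \ref{lem:bins} bounds $\sum_Gh_G\sqrt{|G|}$. In the last class this sum is at most $k_0$, because $2^{-J}\sqrt T\le1$. Summing over the classes,
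\begin{equation}\label{eq:groups}
\sum_Gh_G\sqrt{|G|}=\Oh(d\iota^5).
\end{equation}
Let $t$ belong to a group with scale $h$ and bin index $i$, and let $g_t<\ell\le r_\star$. Then
\[
\frac{g_t-c_t}{\ell-c_t}=\frac{s_t}{s_t+\ell-g_t}\le\frac{2\tilde s_t}{\tilde s_t+\ell-g_t}\le\frac{8h}{4h+\ell-g_t}\le\frac{8h}{3h+\ell-ih}.
\]
For the first inequality, note that if $\tilde s_t\ne s_t$, then $\tilde s_t\ge\ell-g_t$ and its right side is at least $1$. The integral of the last expression over $\ell\in(ih,1]$ is at most $8h\log(1+\frac1{3h})=\Oh(h\iota)$. By subadditivity of the square root over groups and by \eqref{eq:groups},
\[
\int_0^{r_\star}\sqrt{N(\ell)}\,d\ell=\Oh(d\iota^6).
\]
The function $N$ is nonincreasing on each interval $(v_j,v_{j+1}]$. Therefore $\Psi(\mathbf g)\le k_0+\int_0^{r_\star}\sqrt{N(\ell)}\,d\ell=\Oh(d\iota^6)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

There is nothing to prove if $k=0$, so assume $k\ge1$.

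\textbf{The instances.} Put $\lambda=1000\sqrt{\log2d}$ and $d_j=1+\lfloor\lambda\eta_j\sqrt{N(v_{j+1})}\rfloor$. Then $1+\sum_jd_j\le\lambda\Psi(\mathbf g)\le d$. Take disjoint index sets $I_1,\dots,I_k$ with $|I_j|=d_j$, and let $w_i=2\eta_j/d_j$ for $i\in I_j$. We write actions as $(a,u)$, where $a\in\mathbb R$ and $u$ is indexed by $\bigcup_jI_j$. Any unused coordinates are zero.

Let $\X$ consist of all $(a,u)$ for which there are $1\ge p_1\ge\dots\ge p_k\ge0$ with
\[
-r_\star\le a\le v_1-\sum_jp_j\eta_j,\qquad|u_i|\le w_ip_j\quad(i\in I_j).
\]
This is a polytope containing the origin. Let $\theta_\star=(1,\phi)$, where the $\phi_i$ are independent uniform signs. Since $\sum_{i\in I_j}|u_i|\le2p_j\eta_j$, all rewards lie in $[-3r_\star,r_\star]\subset[-1,1]$.

For $j\le k+1$, define $z^{(j)}\in\X$ by $a=2v_1-v_j$, $u_i=w_i\phi_i$ on $I_1\cup\dots\cup I_{j-1}$, and $u_i=0$ elsewhere. Its reward is $v_j$. In a round with $g_t=v_j$, let $b_t=(r_t/v_j)z^{(j)}$, or $b_t=0$ if $v_j=0$. For every $\phi$, the instance has the required profile.

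In such a round, call $H_t=\bigcup_{l\ge j}I_l$ the set of \emph{hidden} indices. These sets decrease with $t$. Let $\mathcal G_t$ be generated by the learner's internal randomness, by $y_1,\dots,y_{t-1}$, and by the signs outside $H_t$. Then $(\mathcal G_t)$ is a filtration, and $x_t=(a_t,u_t)$ is $\mathcal G_t$-measurable. Let $p_{t,l}=\max\{|u_{t,i}|/w_i:i\in I_l\cup\dots\cup I_k\}$, which is the smallest admissible choice of $p$ for $x_t$. Put
\[
P_t=\sum_{l\ge j}p_{t,l}\eta_l,\qquad Z_t=\sum_{i\in H_t}u_{t,i}\phi_i .
\]
The blocks $l<j$ add at most $\sum_{l<j}\eta_l=g_t-v_1$ to the reward, net of their effect on $a_t$. Thus
\begin{equation}\label{eq:lock}
\mu(x_t)\le g_t-P_t+Z_t,\qquad\sum_{i\in H_t}|u_{t,i}|\le2P_t .
\end{equation}

\textbf{Cautious actions reveal little.} Let $\tau$ be the first round with $P_t>2s_t$, and let $\tau=T+1$ if there is none. This is a stopping time for $(\mathcal G_t)$. Let $t<\tau$ and $I_l\subset H_t$. Monotonicity of $p$ gives $p_{t,l}(v_{l+1}-g_t)\le P_t\le2s_t$. Adding $p_{t,l}s_t\le s_t$ yields $p_{t,l}\le3s_t/(v_{l+1}-c_t)$. Since $I_l\subset H_t$ exactly when $g_t<v_{l+1}$, every $i\in I_l$ satisfies
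\begin{equation}\label{eq:energy}
\sum_{t<\tau:\ i\in H_t}u_{t,i}^2\le9w_i^2N(v_{l+1})\le q:=36/\lambda^2 .
\end{equation}
Define
\[
\Lambda_{t,i}=\sum_{t'<t\wedge\tau:\ i\in H_{t'}}u_{t',i}(u_{t',i}\phi_i+\xi_{t'}),\qquad
\Lambda^*=\max_{t,i}|\Lambda_{t,i}|,\qquad\Gamma_t=\E[\Lambda^*\mid\mathcal G_t].
\]
For $t'<t$, the residual $u_{t',i}\phi_i+\xi_{t'}$ is determined by $\mathcal G_t$ and the other signs $\phi_{-i}$. On $\{\tau\ge t\}$ and for $i\in H_t$, the likelihood ratio of $\phi_i=1$ to $\phi_i=-1$ given this information is $e^{2\Lambda_{t,i}}$. Hence $\E[\phi_i\mid\mathcal G_t,\phi_{-i}]=\tanh\Lambda_{t,i}$, and so $|\E[\phi_i\mid\mathcal G_t]|\le\Gamma_t$. By \eqref{eq:lock},
\begin{equation}\label{eq:mean}
\E[Z_t\mid\mathcal G_t]\le P_t/4\qquad\text{on }F_t:=\{\tau\ge t,\ \Gamma_t\le1/8\}\in\mathcal G_t .
\end{equation}

Let $W$ be the largest absolute value, over $t$ and $i$, of the noise part $\sum u_{t',i}\xi_{t'}$ of $\Lambda_{t,i}$. By \eqref{eq:energy} and the exponential maximal inequality, $\Prob(W>x)\le2de^{-x^2/(2q)}$. Integrating gives $\E W^2\le2q(1+\log2d)$. As $d\ge2$,
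\[
\E\Lambda^*\le q+\sqrt{2q(1+\log2d)}\le1/64 .
\]
Doob's inequality now gives $\Prob(\max_t\Gamma_t>1/8)\le1/8$.

\textbf{Safety forces caution.} Let $A_t=F_t\cap\{\tau=t\}\in\mathcal G_t$. On $A_t$ we have $P_t>2s_t\ge0$. Markov's inequality for $Z_t+2P_t\ge0$, together with \eqref{eq:mean}, gives $\Prob(Z_t\ge P_t/2\mid\mathcal G_t)\le9/10$ on $A_t$. If instead $Z_t<P_t/2$, then \eqref{eq:lock} gives $\mu(x_t)<g_t-P_t/2<c_t$. The events $A_t$ are disjoint, so $\delta$-safety implies $\sum_t\Prob(A_t)\le10\delta\le1/8$.

Outside $\bigcup_tA_t$ and $\{\max_t\Gamma_t>1/8\}$, every $F_t$ occurs. Thus $\Prob(F_t)\ge3/4$ for all $t$. On $F_t$, \eqref{eq:lock} and \eqref{eq:mean} give $\E[\mu(x_t)\mid\mathcal G_t]\le g_t$. The regret of a round is never negative, so the average of $\E R(T)$ over $\phi$ is at least $\frac34\sum_t(r_\star-g_t)$. \qed

\section{Proof of Corollary \ref{cor:ex}}

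By Theorems \ref{thm:upper} and \ref{thm:main} and the trivial bound $R(T)\le2T$, it suffices to bound $\Phi(K)$ from both sides for $K\ge4$.

\subsection{Upper bounds}

Let $\Psi(\mathbf g)\le K$. For a round with $g_t<r_\star$,
\[
\sum_{j:\,v_j\ge g_t}\eta_j\frac{s_t}{v_{j+1}-c_t}\ge\frac{(r_\star-g_t)s_t}{(r_\star-g_t)+s_t}\ge\frac{\tilde s_t}2 .
\]
The triangle inequality in $\mathbb R^T$ therefore gives
\begin{equation}\label{eq:l2}
\Big(\sum_t\tilde s_t^2\Big)^{1/2}\le2\sum_j\eta_j\sqrt{N(v_{j+1})}\le2K .
\end{equation}
Let $I=\{t:s_t<r_\star-g_t\}$. By \eqref{eq:l2}, the rounds outside $I$ contribute at most $2K\sqrt T$ to $\sum_t(r_\star-g_t)$. Each round in $I$ contributes at most $1$, and $\sum_{t\in I}s_t^2\le4K^2$.

\textbf{Positive margin.} If $\alpha r_t\ge\varepsilon$ for all $t$, then $s_t\ge\varepsilon$ and $|I|\le4K^2/\varepsilon^2$.

\textbf{Oscillating baseline.} Since $g_t\ge r_1$, even rounds have $s_t\ge\sigma$. They contribute at most $2K\sqrt T+4K^2/\sigma^2$. Each odd round after the first contributes no more than the round before it.

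\textbf{Falling baseline.} Here $s_t\ge\nu(t-1)$, so $\nu^2(|I|-1)^3/3\le4K^2$ and $|I|=\Oh(K^{2/3}\nu^{-2/3})$.

\textbf{Rising baseline.} Let $n=\lceil\nu^{-2/3}\rceil$ and $h=\nu n$, so that $h\sqrt n\ge1$. Cut time into consecutive blocks of $2n$ rounds. Set aside an incomplete last block and the at most $K$ blocks on which $\mathbf g$ is not constant. For a remaining block $i$, let $a_i$ be the value of $\mathbf g$, let $\rho_i$ be the last baseline reward, and let $H_i=a_i-\rho_i+h\ge h$. The first $n$ rounds of the block have $s_t\ge H_i$.

If $a_i+H_i>r_\star$, then the first half of the block lies outside $I$. Such blocks contribute at most $4K\sqrt T$ in total.

Call the other remaining blocks \emph{low}. For a low block $i$, let $v'$ be the smallest of $v_1,\dots,v_{k+1}$ that is at least $a_i+H_i$. The stairs $j$ with $v_j\in[a_i,a_i+H_i)$ have total height $v'-a_i\ge H_i$. Their contribution to $\Psi(\mathbf g)$ is at least
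\[
(v'-a_i)\,\frac{\sqrt n\,H_i}{H_i+v'-a_i}\ge\frac{\sqrt n\,H_i}2\ge\frac{H_i}{2h}.
\]
Group the earliest low block $i$ with all later low blocks $i'$ that have $a_{i'}<a_i+H_i$, and repeat with the low blocks that are left. Within a group, $2h(i'-i)=\rho_{i'}-\rho_i<a_i+H_i-\rho_i\le2H_i$, so the group has at most $2H_i/h$ blocks. The intervals $[a_i,a_i+H_i)$ of the first blocks of different groups are disjoint. Hence there are at most $4K$ low blocks, and
\[
\Phi(K)\le2n(5K+1)+4K\sqrt T=\Oh(K\nu^{-2/3}+K\sqrt T).
\]

\subsection{Lower bounds}

Now let $r_\star=1/4$ and all $r_t\le1/8$, so that also $\varepsilon,\sigma,\nu\le1/8$. A staircase that equals $v<r_\star$ up to round $n$ and $r_\star$ afterwards has
\[
\Psi\le1+\min\Big\{(r_\star-v)\sqrt n,\ \Big(\sum_{t\le n}(v-c_t)^2\Big)^{1/2}\Big\}.
\]
Taking $n=T$ and $r_\star-v=\frac18\wedge\frac{K-1}{\sqrt T}$ gives $\Phi(K)\ge\frac T8\wedge(K-1)\sqrt T$ in every row. In the first three rows we may also take $v=r_1$, with $n$ equal to the minimum of $T$ and, respectively,
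\[
\lfloor(K-1)^2/\varepsilon^2\rfloor,\qquad\lfloor(K-1)^2/\sigma^2\rfloor,\qquad\lfloor((K-1)/\nu)^{2/3}\rfloor .
\]
This gives $\Phi(K)\ge n/8$, as required.

For the rising baseline, let $n=T\wedge\lfloor\nu^{-2/3}\rfloor$, $h=\nu n$ and $k=\lfloor K/4\rfloor\wedge\lfloor T/n\rfloor$. Then $h\sqrt n\le1$. Put $g_t=r_{jn}$ for $(j-1)n<t\le jn$ and $j\le k$, and put $g_t=r_\star$ for $t>kn$. We have $s_t\le h$ for $t\le kn$. For $j<k$, we have $\eta_j=h$ and $N(v_{j+1})\le n\sum_{i\ge1}i^{-2}\le2n$. For the last stair, $\eta_k\sqrt{N(r_\star)}\le h\sqrt{kn}\le\sqrt k$. Hence $\Psi\le k+\sqrt2k+\sqrt k\le K$, and
\[
\Phi(K)\ge kn/8=\Omega\big(T\wedge K\nu^{-2/3}\big).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:unknown}}

The proof of (E2), applied to one estimator without projections, shows that with probability at least $1-\delta$ we have $\|\hat\theta_t-\theta_\star\|_{V_t}^2\le D$ for all $t$. We work on this event, on which $\underline\mu_t\le\mu\le\overline\mu_t$. The confidence sets are nested. By \eqref{eq:det}, there are at most $1+D/(8\log2)\le D$ of them. This proves the claims about the sequence $g_t$.

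Let $z_t$ maximize $\underline\mu_t$. If $\overline\mu_t(b_t)\ge g_t$, then $b_t\in\mathcal A_t$. Otherwise $g_t>\hat c_t$, and $z_t\in\mathcal A_t$. So $\mathcal A_t$ is nonempty and compact. Its elements are safe, because $\hat c_t\ge c_t$ and $r_t\ge c_t$.

Let $W_t=\omega_t(x_t)$. We use two facts from \cite[Lemmas 11 and 12]{abbasi}. First, $\sum_t(1\wedge\|x_t\|^2_{V_t^{-1}})\le2\log\det V_{T+1}$. Second, if $A\succeq B\succ0$, then $\|x\|^2_{B^{-1}}\le\|x\|^2_{A^{-1}}\det A/\det B$. The second fact gives $W_t^2\le4\wedge8D\|x_t\|^2_{V_t^{-1}}$. The first fact and \eqref{eq:det} then give
\begin{equation}\label{eq:W}
\sum_tW_t^2\le2D^2 .
\end{equation}
By the definition of $\mathcal A_t$, we have $\mu(x_t)\ge\underline\mu_t(x_t)\ge g_t-2W_t$. With \eqref{eq:W}, this proves the stated bound on $R(T)$.

Next we show that
\begin{equation}\label{eq:wide}
(g_t-\hat c_t)\wedge(r_\star-g_t)\le W_t .
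\end{equation}
We may assume $g_t>\hat c_t$. If $\underline\mu_t(x_\star)\ge\hat c_t$, then $x_\star\in\mathcal A_t$ and $\omega_t(x_\star)\ge r_\star-g_t$. Otherwise, by continuity, some $x$ on the segment $[z_t,x_\star]$ has $\underline\mu_t(x)=\hat c_t$. Since $\overline\mu_t(x)\ge\mu(x)\ge g_t$, this $x$ lies in $\mathcal A_t$ and has $\omega_t(x)\ge g_t-\hat c_t$. This proves \eqref{eq:wide}.

If $b_t\in\mathcal A_t$, then $\overline\mu_t(b_t)\le(r_t\wedge g_t)+W_t$. Hence $r_t-g_t\le W_t$ and $g_t-\hat c_t\ge s_t-W_t$. If $b_t\notin\mathcal A_t$, then $2\overline\mu_t(b_t)-r_t<g_t$. Hence $g_t>r_t\ge0$ and $g_t-\hat c_t\ge s_t/2$. In both cases, \eqref{eq:wide} yields
\[
0\le e_t:=\max\{r_t-g_t,\tilde s_t\}\le2W_t .
\]
By \eqref{eq:W}, $\sum_te_t^2\le8D^2$, which is the other stated inequality.

\textbf{The rates in Table \ref{tab}.} Let $I=\{t:s_t<r_\star-g_t\}$ as before. Rounds outside $I$ have $r_\star-g_t\le e_t$, so they contribute at most $3D\sqrt T$ to $\sum_t(r_\star-g_t)$. Each round in $I$ contributes at most $2$ and has
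\[
e_t=\max\{r_t-g_t,\ g_t-c_t\}\ge\max\{|g_t-r_t|,\ \alpha r_t/2\}.
\]
With margin $\varepsilon$, this gives $|I|\le32D^2/\varepsilon^2$.

For the oscillating baseline, split the rounds into consecutive pairs, leaving at most one round over. The sequence $g_t$ changes within at most $D$ pairs. Any other pair either has a round outside $I$, and contributes twice as much as that round, or has a round with $e_t\ge\sigma/2$. There are at most $32D^2/\sigma^2$ pairs of the last kind.

For the drifting baselines, note that $n\ge1$ real numbers that are pairwise at least $\nu$ apart have sum of squares at least $\nu^2(n^3-n)/12\ge\nu^2(n-1)^3/12$. For the falling baseline, all the numbers $g_t-r_t$ are separated in this way, so $|I|\le1+(96D^2/\nu^2)^{1/3}$. For the rising baseline, they are separated within each of the at most $D$ intervals on which $g_t$ is constant. H\"older's inequality over these intervals gives $|I|\le D+D^{2/3}(96D^2/\nu^2)^{1/3}=\tO(d^{4/3}\nu^{-2/3})$. \qed

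\end{document}
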